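# Wavelet regression under unknown dependent truncation: identification and minimax rates for self-similar response laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded response is observed, with a $d$-dimensional covariate, only when it is at least as large as a truncation variable. We do not assume that this variable is recorded, or that it is independent of the response in any sense. We assume instead that the product of the covariate density and the probability of being observed is bounded away from zero and has smoothness $t$ in the covariate. We also assume that the conditional density of the response is self-similar of order $s$, a generic property of densities of smoothness $s$. The regression function is then identified if and only if $t>s$. For a response with finitely many values, the minimax mean integrated squared error (MISE) is of order $n^{-2/\gamma}$, where

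$$\gamma=\max\Big\{2+\frac ds,\ \ 2+\frac dt+\frac{2s}{t-s},\ \ 1+\frac d{2t}+\frac{4s+d}{2(t-s)}\Big\}.$$

Thus the complete-data rate is attained once $t$ exceeds an explicit threshold. For a continuous response, if the truncation is also smooth enough in the response, this conclusion persists and the other two exponents hold up to an arbitrarily small loss. The upper bounds are attained by a wavelet estimator. They hold for α-mixing observations with a fast enough polynomial mixing rate and bounded pairwise covariate densities.

*Key words and phrases:* Dependent truncation; identification; mean integrated squared error; minimax rate; self-similarity; α-mixing sequence.

*AMS subject classifications:* 62G08; 62G20; 62N01.

## 1 Introduction

Nonparametric estimation from left-truncated data goes back to Lynden-Bell (1971) and Woodroofe (1985). A response $Y$ is seen only when $Y\ge T$, and the resulting bias is removed by weighting each observation with the inverse of its estimated probability of being seen. Ould-Saïd and Lemdani (2006) used these weights in kernel regression. De Uña-Álvarez, Liang and Rodríguez-Casal (2010) combined them with wavelet thresholding, and obtained MISE expansions for α-mixing data and for curves with discontinuities.

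These methods estimate the weights from the recorded values of $T$, and they need $T$ to be independent of the other variables. The usual tests check this assumption only on the observable region (Tsai, 1990), which is not enough to identify the law of $Y$ (Vakulenko-Lagun et al., 2019). The known remedies replace independence by some other structure:

- independence or quasi-independence given the covariates (Wang et al., 2024);
- a parametric copula (Chaieb et al., 2006);
- additive errors independent of the covariate, with a fixed truncation point (Lewbel and Linton, 2002);
- a covariate that does not enter the selection probability and whose population law is available (D'Haultfœuille, 2010; Breunig et al., 2018);
- a linear outcome equation, with data on the units that were not selected (Pan and Zhang, 2024).

Without such structure one usually obtains only bounds (Miratrix et al., 2018). In this paper we show that a difference in smoothness can take its place, and we determine the resulting rates.

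Let $X$ have density $v$ on $[0,1]^d$. The response takes values in $\mathcal Y$, which carries a probability measure $\mu$. In the *finite case*, $\mathcal Y\subset[0,1]$ is a finite set with at least two points and $\mu$ is uniform. In the *continuous case*, $\mathcal Y=[0,1]$ and $\mu$ is Lebesgue measure. Let $f(x,\cdot)$ be the $\mu$-density of $Y$ given $X=x$, and let $m(x)=\int yf(x,y)\,d\mu(y)$. Put

$$G(x,y)=\mathbb P(T\le y\mid X=x,Y=y),\qquad \theta=\mathbb P(T\le Y).$$

An observed pair $(X,Y)$ has density

$$g(x,y)=\omega(x,y)f(x,y),\qquad \omega(x,y)=v(x)G(x,y)/\theta. \tag{1.1}$$

Both factors are unknown functions of both variables, and nothing is observed about the truncated units.

Our starting point is a situation considered in Theorem 3.2 of de Uña-Álvarez et al. (2010), where $m$ may jump while $v$ is smooth. Truncation then typically copies the jump of $m$ into the density of the observed covariates. Correct weights must remove this copy, so the jump gives an equation for the weights that does not involve $T$. A typical function of smoothness $s$ is irregular at every place and scale. If $\omega$ is smoother than $f$, the resulting equations determine the whole weight function. We therefore estimate the weights by making the fine wavelet coefficients of the reweighted covariate density vanish.

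Several ingredients have antecedents. The closest in spirit is spatial confounding, where a regression slope is recovered by local differencing when the confounder is smooth enough relative to the exposure (Paciorek, 2010; Datta and Stein, 2025). Jumps in a covariate density are used to detect sorting by McCrary (2008). Self-similarity and its genericity come from the theory of confidence bands (Giné and Nickl, 2010; Bull, 2012), and our condition is a local, vector-valued version of theirs. Our criterion is a form of split-sample instrumental variables (Angrist and Krueger, 1995). The lower bound compares two mixtures, as in Robins et al. (2009). We know of no earlier result that separates the factors of (1.1) by their smoothness, or gives the minimax rate for doing so.

The observed sequence $(X_i,Y_i)$, $i\ge1$, may be dependent. We write $P$ and $E$ for its law and expectation. Its mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all events $A$ determined by the observations up to $i$, and all events $B$ determined by those from $i+k$ on.

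Section 2 defines self-similarity and the estimator. Section 3 states the results and Section 4 proves them. Section 5 illustrates the rates. Auxiliary lemmas are in the Appendix.

## 2 Notation and Wavelet-based Estimators

Fix an integer $r$. All smoothness indices lie in $(0,r)$. The Hölder–Zygmund space $\Lambda^s$ on $[0,1]^d$ has norm

$$|\phi|_s=\sup|\phi|+\sup_{x,k}|k|^{-s}|\nabla_k^r\phi(x)|,$$

where $\nabla_k^r$ is the $r$-th difference with step $k$. For non-integer $s$ it is the usual Hölder space. For a measurable function $z(x,y)$ we put $z_x=z(x,\cdot)$ and $|z|_s=\sup_y|z(\cdot,y)|_s$, and write $z\in\Lambda^s$ if this is finite. This involves no regularity in $y$.

A dyadic cube $I\subset[0,1]^d$ of level $j$ has side $\ell_I=2^{-j}$ and volume $|I|$. Let $P_I$ be the $L^2(I)$ projection on polynomials in $x$ of degree at most $r$.

Let $\psi$ be a $C^r$ function supported in $[0,1]^d$ and orthogonal to all polynomials of degree at most $2r$. We require its $L^2$-normalized copies $\psi_I$ on the dyadic cubes to be orthonormal. A tensor product of a Daubechies wavelet of high order, compressed by a power of two, has these properties. The system need not be complete.

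We use the following standard facts (Meyer, 1992; Runst and Sickel, 1996):

$$\sup_I|P_I\phi|\le C\sup_I|\phi|,\qquad \sup_I|\phi-P_I\phi|\le C|\phi|_s\ell_I^s, \tag{2.1}$$

$$|\phi\chi|_s\le C\big(|\phi|_s\sup|\chi|+|\chi|_s\sup|\phi|\big), \tag{2.2}$$

$$\Big|\sum_I\kappa_I\ell_I^{s+d/2}\psi_I\Big|_s\le C\sup_I|\kappa_I|. \tag{2.3}$$

Also $\Lambda^t\subset\Lambda^s$ for $s<t$, and $|1/\phi|_s$ is bounded in terms of $|\phi|_s$ and $\inf\phi>0$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Put $\bar u=\langle u,1\rangle$, and let $\mathrm{TV}(u)$ be the total variation of $u$ on $\mathcal Y$. The seminorm

$$[u]=\sup_y\Big|\int_{[0,y]}(u-\bar u)\,d\mu\Big|$$

is at most $\|u-\bar u\|$ and vanishes only on constants. Integration by parts gives

$$\|u-\bar u\|^2\le[u]\,\mathrm{TV}(u). \tag{2.4}$$

Let $e_0=1,e_1,e_2,\dots$ be an orthonormal basis of $L^2(\mu)$. In the continuous case take $e_l(y)=\sqrt2\cos(\pi ly)$. In the finite case take $e_1$ proportional to $y-\bar y$, and continue the finite basis with zeros. In both cases $\langle y,e_1\rangle\ne0$, $\sup|e_l|\le C$ and $[e_l]\le C/l$.

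For a function $F(x,y)$ define the rescaled wavelet coefficients

$$c_I(F)=\ell_I^{-s-d/2}\int\psi_I(x)F_x\,dx\in L^2(\mu).$$

By (2.1), $\|c_I(F)\|\le C|F|_s$ and $\|c_I(F)\|\le C|F|_t\,\ell_I^{t-s}$.

**Definition 2.1** A conditional density $f\in\Lambda^s$ is *self-similar of order $s$* if the following holds for some $p\ge2$ and $L\ge1$. For every $j\ge1$, every dyadic cube $J$ of level at most $j$, and every $u$ with $\|u\|\le1$,

$$\frac1N\sum_{I\subset J}\langle c_I(f),u\rangle^2\ \ge\ L^{-1}[u]^p-L\,(j/N)^{1/p}, \tag{2.5}$$

where the sum runs over the $N$ cubes of level $j$ in $J$.

Thus the regression of a nonconstant $u(Y)$ on $X$ is not smoother than $s$ on any cube. The condition restricts only averages of many coefficients, since it is void when $N\le j$.

We now build the estimator. Put

$$q_0(x)=\langle1/\omega_x,1\rangle^{-1},\qquad w=q_0/\omega,\qquad q_1=q_0m. \tag{2.6}$$

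Then $\bar w_x=1$ and $\langle y^kw_x,g_x\rangle=q_k(x)$ for $k=0,1$. So weighting by $w$ removes the bias.

The smoothing parameters are three dyadic side lengths $h\le H$ and $h_0$, and an integer $D$. In the finite case, $D=1$ and $S$ is the space of all functions on $\mathcal Y$. In the continuous case, $S$ consists of the piecewise polynomials of degree at most $b$ on $D$ equal intervals, where $b\ge1$ is fixed.

For a dyadic cube $Q$ of side $H$, let $V_Q$ be the space of polynomials in $x\in Q$ of degree at most $r$ with coefficients in $S$. Its norm is given by $\|z\|_Q^2=|Q|^{-1}\int_Q\|z_x\|^2dx$. For a constant $M$, put

$$V_Q^0=\{z\in V_Q:\bar z_x\equiv0\},\qquad W_Q=\Big\{z\in V_Q:\bar z_x\equiv1,\ \sup_{x\in Q}\mathrm{TV}(z_x)\le M\Big\}.$$

After weighting by $z$, the covariate density has wavelet coefficients $a_I(z)=E\{\psi_I(X_1)z(X_1,Y_1)\}$. Let $\hat a_I'(z)$ and $\hat a_I''(z)$ be the corresponding sample means over the first and the last $\lfloor n/3\rfloor$ observations. Set

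$$\hat\Gamma_Q(z',z)=\sum_{I\subset Q,\ \ell_I=h}\hat a_I'(z')\,\hat a_I''(z). \tag{2.7}$$

On $Q\times\mathcal Y$, define $\hat w$ as the solution of least norm of the convex problem

$$\min_{z\in W_Q}\ \max\big\{|\hat\Gamma_Q(z',z)|:z'\in V_Q^0,\ \|z'\|_Q\le1\big\}. \tag{2.8}$$

Finally, let $K$ be the kernel of the orthogonal projection on piecewise polynomials of degree at most $r$ on the dyadic cubes of side $h_0$. Put

$$\hat q_k(x)=\frac1n\sum_{i=1}^nK(x,X_i)\,Y_i^k\,\hat w(X_i,Y_i),\qquad k=0,1. \tag{2.9}$$

The estimator $\hat m$ is $\hat q_1/\hat q_0$ clipped to $[0,1]$, with $\hat m=0$ where $\hat q_0\le0$.

## 3 Main Results

The letters $c$ and $C$ denote positive constants that do not depend on $n$, on the cubes, or on the law within the class considered. We write $\eta=\min(t-s,1/2)$. The results on estimation use the following assumptions.

**(A1)** Each observation has density $g$. Each pair $(X_i,X_j)$, $i\ne j$, has a density bounded by $L^2$. Moreover $\alpha(k)\le Lk^{-\lambda}$.

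**(A2)** $|f|_s\le L$, and (2.5) holds with constants $p$ and $L$.

**(A3)** $\omega\ge1/L$, $|\omega|_t\le L$, and $\mathrm{TV}(\omega_x)\le L$ for all $x$.

Let $\mathcal P$ be the class of models satisfying (A1)–(A3). In the continuous case, let $\mathcal P_b$ be the subclass in which every $\omega_x$ has $b$ continuous derivatives bounded by $L$.

**Remark 3.1** Assumption (A1) is of the type used by de Uña-Álvarez et al. (2010), and it allows independent clusters of bounded size. The lower bound on $\omega$ corresponds to their conditions that $v$ is bounded below and that the support of $T$ begins before that of $Y$. The bound on the variation is automatic when $G(x,\cdot)$ is monotone.

To describe genericity, let $\sigma_{Il}$ be independent symmetric signs, and put

$$\xi_I=\sum_{l\ge1}l^{-2}\sigma_{Il}e_l,\qquad \Xi(x,y)=\sum_I\ell_I^{s+d/2}\psi_I(x)\xi_I(y).$$

**Theorem 3.1** *Let $f$ be self-similar of order $s$, and let $\omega\in\Lambda^t$ be bounded away from zero.*

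*(i) Let $t>s$. Suppose that $\omega f=\tilde\omega\tilde f$ a.e., where $\tilde f$ is any conditional density and $\tilde\omega\in\Lambda^t$ is bounded away from zero. Then $\tilde f=f$ and $\tilde\omega=\omega$ a.e.*

*(ii) Let $t\le s$. Then there is such a factorization, with $\tilde f\in\Lambda^s$, whose regression function differs from $m$. In the finite case $\tilde f$ can be taken self-similar of order $s$.*

*(iii) Let $f^0\in\Lambda^s$ be any conditional density bounded away from zero. For each small enough $\epsilon>0$, $f^0+\epsilon\Xi$ is almost surely a self-similar conditional density of order $s$. Self-similar densities are dense among the conditional densities in $\Lambda^s$, and in the finite case they form an open set.*

From now on $t>s$. Define

$$\gamma_0=2+\frac ds,\qquad\gamma_1=2+\frac dt+\frac{2s}{t-s},\qquad\gamma_2=1+\frac d{2t}+\frac{4s+d}{2(t-s)},$$

and put $\gamma_*=\max(\gamma_1,\gamma_2)$, $\gamma=\max(\gamma_0,\gamma_*)$ and $\delta_n=n^{-1/\gamma_*}$. Let $H,h,h_0$ be the smallest dyadic lengths with

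$$H^t\ge\delta_n,\qquad h^{t-s}\ge\delta_n,\qquad h_0\ge n^{-1/(2s+d)}. \tag{3.1}$$

**Theorem 3.2** *Let $\lambda\ge\max\{8,\,1+t/(t-s)\}$. Choose the side lengths by (3.1), and let $M$ be a large enough constant.*

*(i) In the finite case,*
$$\sup_{\mathcal P}E\int(\hat m-m)^2\le Cn^{-2/\gamma}.$$

*(ii) In the continuous case there is $b_0=b_0(s,t,d,p)$ such that, for $b\ge b_0$ and $D=\lceil\delta_n^{-1/b}\rceil$,*
$$\sup_{\mathcal P_b}E\int(\hat m-m)^2\le C\big(n^{-2/\gamma_0}+n^{-2/\gamma_*+(p+3)/b}\big).$$
*In particular, the bound is $Cn^{-2s/(2s+d)}$ if $\gamma_*<\gamma_0$ and $b$ is large enough.*

*(iii) In the continuous case, take $b=1$ and $D=\lceil n^\epsilon\rceil$ with $\epsilon>0$ small enough. Then $\sup_{\mathcal P}E\int(\hat m-m)^2\le Cn^{-c}$ for some $c>0$.*

**Theorem 3.3** *Let $p\ge\max(8,d/\eta)$ and let $L$ be large enough. In both cases, for all large $n$,*
$$\inf_{\tilde m}\sup_{\mathcal P}E\int(\tilde m-m)^2\ge cn^{-2/\gamma},$$
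*where the infimum is over all estimators. In the continuous case the bound also holds over each $\mathcal P_b$. It holds already for independent observations, and even if the estimator may use the truncation times of the observed units.*

**Remark 3.2** (a) The classes increase with $p$ and $L$, so the restrictions on these constants in Theorem 3.3 exclude no self-similar density.

(b) The rate $n^{-2/\gamma_0}=n^{-2s/(2s+d)}$ is the minimax rate without truncation (Stone, 1982). The proof of Theorem 3.3 shows that self-similarity does not improve it.

(c) If $G$ does not depend on $x$, then $\omega$ determines $v$ and $G/\theta$. Theorem 3.1(i) then identifies the whole population law of $(X,Y)$.

(d) If $T$ is independent of $(X,Y)$, each $\omega_x$ must be proportional to the distribution function of $T$. Under the conditions of Theorem 3.1(i), this is a restriction on the observed law that goes beyond quasi-independence.

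The indices $s$ and $t$ need not be known.

**Theorem 3.4** *Fix $\epsilon,\epsilon_0>0$, and let $\lambda\ge\max(8,\,1+2r/\epsilon_0)$. In the finite case there is an estimator $\check m$, not depending on $(s,t)$, such that*
$$\sup_{\mathcal P}P\Big(\int(\check m-m)^2>n^{-2/\gamma+2\epsilon}\Big)\to0$$
*whenever $s\ge\epsilon_0$ and $s+\epsilon_0\le t<r$. In the continuous case the same holds over $\mathcal P_b$, provided $b\ge b_1(\epsilon,\epsilon_0,r,d,p)$.*

## 4 Proofs of Main Results

**Proof of Theorem 3.1.** (i) Put $u=\omega/\tilde\omega\in\Lambda^t$. Then $uf=\tilde f$, so $\langle u_x,f_x\rangle=1$ for almost every $x$. Since $\int\psi_I=0$, we have $\langle c_I(uf),1\rangle=0$ for all $I$.

Fix $x_0$ and a dyadic cube $J\ni x_0$. By Lemma 6.1(b), $|\langle c_I(f),u_{x_0}\rangle|\le C\ell_J^\eta$ for all $I\subset J$. Apply (2.5) to $u_{x_0}/\|u_{x_0}\|$ and let $j\to\infty$. This gives $[u_{x_0}]^p\le C\ell_J^{2\eta}$. Shrinking $J$, we find that $u_{x_0}$ is $\mu$-a.e. constant. The constant is $\langle u_{x_0},f_{x_0}\rangle$, which equals 1 for almost every $x_0$.

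(iii) Write $u_l=\langle u,e_l\rangle$ and $\Sigma(u)=\sum_{l\ge1}l^{-4}u_l^2$. For $\|u\|\le1$ and any integer $k\ge1$, the Cauchy–Schwarz inequality gives

$$[u]\le C\sum_{l\ge1}|u_l|/l\le C\big\{k^{3/2}\Sigma(u)^{1/2}+k^{-1/2}\big\}.$$

Taking $k=\lceil\Sigma(u)^{-1/4}\rceil$ for nonconstant $u$, we get

$$\Sigma(u)\ge c[u]^8\qquad(\|u\|\le1). \tag{4.1}$$

By (2.3), $|\Xi|_s\le C$, and clearly $\bar\Xi_x=0$. So $f^0+\epsilon\Xi$ is a conditional density for small $\epsilon$. Its coefficients $\zeta_I=c_I(f^0)+\epsilon\xi_I$ are independent and bounded, and $E\langle\zeta_I,u\rangle^2\ge\epsilon^2\Sigma(u)$.

The Hilbert–Schmidt norm of $N^{-1}\sum_{I\subset J}(\zeta_I\otimes\zeta_I-E\,\zeta_I\otimes\zeta_I)$ has mean at most $CN^{-1/2}$. It changes by at most $C/N$ when one $\zeta_I$ is changed. By the bounded differences inequality, it exceeds a suitable multiple of $(j/N)^{1/2}$ with probability at most $2^{-(d+1)j}$. For each $j$ there are at most $2^{dj+1}$ cubes $J$. The Borel–Cantelli lemma and (4.1) now give (2.5) with $p=8$, almost surely, for all large $j$. Enlarging $L$ covers the remaining $j$. Density follows because the conditional densities that are bounded away from zero are dense.

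In the finite case $[u]\ge c\|u-\bar u\|$, and $\langle c_I(f),1\rangle=0$. Hence self-similarity is equivalent to the existence of $c,C$ such that

$$N^{-1}\sum_{I\subset J}\langle c_I(f),u\rangle^2\ge c\|u-\bar u\|^2\quad\text{for all }u,\text{ whenever }N\ge Cj.$$

This property is open, since $\|c_I(f-\tilde f)\|\le C|f-\tilde f|_s$.

(ii) For small $\epsilon>0$ put

$$\tilde f=f\,\frac{1-\epsilon y}{1-\epsilon m},\qquad\tilde\omega=\omega\,\frac{1-\epsilon m}{1-\epsilon y}.$$

Since $m\in\Lambda^s\subset\Lambda^t$, this is an admissible factorization. Its regression function is $m-\epsilon\operatorname{Var}(Y\mid X=x)/(1-\epsilon m)$. In the continuous case the variance is positive. In the finite case it cannot vanish identically, because the continuous function $f$ would then be constant in $x$, contrary to (2.5). Finally $|\tilde f-f|_s\le C\epsilon$, so the last claim follows from the openness in (iii). ∎

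Theorems 3.2 and 3.4 follow from one risk bound. Let $\tau_D=0$ in the finite case. In the continuous case, let $\tau_D=D^{-1/2}$ on $\mathcal P$ and $\tau_D=D^{-b}$ on $\mathcal P_b$. Put

$$\beta=H^t+h^{t-s}+\tau_D,\qquad\nu^2=\frac1{nH^dh^{2s}}+\frac1{n^2H^dh^{4s+d}}.$$

**Proposition 4.1** *Assume (A1)–(A3) with $\lambda\ge8$, and let $M$ be large enough. Suppose that, for some $c_0>0$,*
$$h/H\le Cn^{-c_0},\qquad H^{\lambda-1}\le Ch,\qquad h^{-d}\le Cn^2. \tag{4.2}$$
*Put $c_1=c_0\min(\eta,1/p)/4$. Then*
$$E\int(\hat m-m)^2\le C\Big\{h_0^{2s}+\frac{D^2}{nh_0^d}+\big(\beta^2+D^4\nu^2+n^{-2c_1}\big)^{1/(p+1)}\Big\}. \tag{4.3}$$
*If also $D^p\le Cn^{c_1/2}$, then*
$$E\int(\hat m-m)^2\le C\Big\{h_0^{2s}+\frac1{nh_0^d}+D^{2p+6}(\beta^2+\nu^2)\Big\}. \tag{4.4}$$

**Proof.** We may assume that $n$ is large. By (2.2), the norms $|g|_s$, $|q_1|_s$, $|q_0|_t$ and $|w|_t$ are bounded. Also $q_0\ge1/L$ and $\mathrm{TV}(w_x)\le L^4$.

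Fix a cube $Q$ of side $H$. Below, $I$ runs over its $N_Q=(H/h)^d$ subcubes of side $h$. Define

$$\Gamma(z',z)=\frac1{H^dh^{2s}}\sum_Ia_I(z')a_I(z)=\frac1{N_Q}\sum_I\langle c_I(z'g),1\rangle\langle c_I(zg),1\rangle,$$

and $\hat\Gamma=\hat\Gamma_Q/(H^dh^{2s})$. This rescaling does not change the solution of (2.8). Expansion in orthonormal polynomials in $x$ shows that, for $z\in V_Q$ and $x,x'\in Q$,

$$\|z_x\|\le C\|z\|_Q,\qquad\|z_x-z_{x'}\|\le C\|z\|_Q\,|x-x'|/H. \tag{4.5}$$

*Step 1. We approximate the true weight.* Let $\Pi$ be the orthogonal projection on $S$, and put $w^*=\Pi P_Qw$ on $Q\times\mathcal Y$. Both projections preserve the identity $\bar w_x=1$. The kernel of $P_Q$ is bounded by $C/|Q|$, so Lemma 6.2 gives $\mathrm{TV}(w_x^*)\le C$, with a constant that does not depend on $s$ or $t$. Thus $w^*\in W_Q$ for large $M$. By (2.1) and Lemma 6.2,

$$\|w_x-w_x^*\|\le\|w_x-\Pi w_x\|+\|w_x-(P_Qw)_x\|\le C(\tau_D+H^t). \tag{4.6}$$

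Since $\langle w_x,g_x\rangle=q_0(x)$, we have $|\langle c_I(wg),1\rangle|\le Ch^{t-s}$. Lemma 6.1(a), with $z=w-w^*$ and $z^\circ=P_Iw-w^*$, gives $\|c_I((w-w^*)g)\|\le C\beta$. The same lemma with $z^\circ=z$ gives $\|c_I(zg)\|\le C\|z\|_Q$ for $z\in V_Q$. Therefore

$$\Gamma(z,z)\le C\|z\|_Q^2,\qquad|\Gamma(z,w^*)|\le C\beta\|z\|_Q\qquad(z\in V_Q). \tag{4.7}$$

*Step 2. We bound $\Gamma$ from below.* Let $z\in V_Q^0$ satisfy $\|z\|_Q=1$ and $\sup_x\mathrm{TV}(z_x)\le\Theta$. We claim that

$$\Gamma(z,z)\ge c\,\Theta^{-p}-Cn^{-c_1}. \tag{4.8}$$

Divide $Q$ into dyadic cubes $J$ of side $H_1\in[\sqrt{hH},2\sqrt{hH})$, with centres $x_J$. Put $u_J=z_{x_J}\omega_{x_J}$, so that $\|u_J\|\le C$. For $I\subset J$,

$$c_I(zg)=c_I\big((z-z_{x_J})g\big)+z_{x_J}c_I(\omega f).$$

Use Lemma 6.1(a) and (4.5) for the first term, and Lemma 6.1(b) for the second. This gives

$$\langle c_I(zg),1\rangle=\langle c_I(f),u_J\rangle+O(H_1/H+H_1^\eta).$$

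Because $z_{x_J}$ has mean zero,

$$\langle u_J-\bar u_J,z_{x_J}\rangle=\langle\omega_{x_J}z_{x_J},z_{x_J}\rangle\ge\|z_{x_J}\|^2/L.$$

Hence $\|u_J-\bar u_J\|\ge\|z_{x_J}\|/L$. Also $\sup|z_{x_J}|\le\Theta$, so $\mathrm{TV}(u_J)\le2L\Theta$. By (2.4), $[u_J]\ge c\|z_{x_J}\|^2/\Theta$. Now apply (2.5) to $u_J/C$ and average over $J$:

$$\Gamma(z,z)\ge c\,\Theta^{-p}\operatorname{av}_J\|z_{x_J}\|^{2p}-C\Big\{\frac{H_1}H+H_1^\eta+\big(\log_2(1/h)\,(h/H_1)^d\big)^{1/p}\Big\}.$$

By (4.5), $\operatorname{av}_J\|z_{x_J}\|^2=1+O(H_1/H)$, so Jensen's inequality bounds the first average from below. Each of $H_1/H$, $H_1$ and $h/H_1$ is at most $2(h/H)^{1/2}$. By (4.2), the expression in braces is $O(n^{-c_1})$. This proves (4.8).

*Step 3. We bound the stochastic error.* Let $z',z\in V_Q$ be bounded by 1. Put $\xi_I'=\hat a_I'(z')-a_I(z')$ and $\xi_I''=\hat a_I''(z)-a_I(z)$.

For a unit vector $(\kappa_I)$, the function $\chi=|\sum\kappa_I\psi_I|$ is supported in $Q$, with $\int\chi^2=1$ and $\sup\chi^2\le Ch^{-d}$. Lemma 6.3 and (4.2) give

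$$\operatorname{Var}\Big(\sum_I\kappa_I\xi_I'\Big)\le Cn^{-1}\big(1+H^{d(\lambda-1)}h^{-d}\big)\le C/n.$$

So the covariance matrices $\Sigma'$ of $(\xi_I')$ and $\Sigma''$ of $(\xi_I'')$ have operator norm at most $C/n$. We have

$$H^dh^{2s}(\hat\Gamma-\Gamma)(z',z)=\sum_Ia_I(z)\xi_I'+\sum_Ia_I(z')\xi_I''+\sum_I\xi_I'\xi_I''.$$

By (4.7), the first two sums have second moments at most $CH^dh^{2s}/n$. The products $\xi_I'\xi_{I'}'$ and $\xi_I''\xi_{I'}''$ are bounded by $Ch^{-d}$ and depend on observations at least $n/3$ apart. By (6.1),

$$E\Big(\sum_I\xi_I'\xi_I''\Big)^2\le\operatorname{tr}(\Sigma'\Sigma'')+CN_Q^2h^{-2d}n^{-\lambda}\le CN_Q/n^2.$$

The last inequality uses $N_Qh^{-2d}\le h^{-3d}\le Cn^6$ and $\lambda\ge8$. Hence

$$E\big\{(\hat\Gamma-\Gamma)(z',z)\big\}^2\le C\nu^2. \tag{4.9}$$

The space $V_Q$ has an orthonormal basis of at most $CD$ functions, each bounded by $CD^{1/2}$. So the operator norm $\mathcal E$ of $\hat\Gamma-\Gamma$ on $V_Q$ satisfies $E\mathcal E^2\le CD^4\nu^2$.

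*Step 4. We bound the error of $\hat w$.* Put $\Delta=\hat w-w^*\in V_Q^0$ and $\rho=\|\Delta\|_Q$. Suppose $\rho>0$, and let $z=\Delta/\rho$. Elements of $W_Q$ are bounded by $1+M$. By (2.8) and (4.7),

$$|\Gamma(z,\hat w)|\le\max_{z'\in V_Q^0,\,\|z'\|_Q\le1}|\hat\Gamma(z',w^*)|+C\mathcal E\le C(\beta+\mathcal E).$$

Subtracting $\Gamma(z,w^*)$ gives $\rho\,\Gamma(z,z)\le C(\beta+\mathcal E)$.

In (4.8) we may take $\Theta=2M/\rho$. This yields $\rho^{p+1}\le C(\beta+\mathcal E+n^{-c_1})$, and by Jensen's inequality

$$E\rho^2\le C\big(\beta^2+D^4\nu^2+n^{-2c_1}\big)^{1/(p+1)}. \tag{4.10}$$

By Lemma 6.2 we may also take $\Theta=CD$. If $D^p\le Cn^{c_1/2}$, this yields $\Gamma(z,z)\ge cD^{-p}$, and so

$$E\rho^2\le CD^{2p+4}(\beta^2+\nu^2). \tag{4.11}$$

*Step 5. We pass to the regression function.* Since $q_0\ge1/L$ and $\hat m,m\in[0,1]$,

$$|\hat m-m|\le C\big(|\hat q_0-q_0|+|\hat q_1-q_1|\big).$$

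Let $q_k^*$ be (2.9) with $w^*$ in place of $\hat w$. By (2.1) and (4.6), its bias is at most $C(h_0^s+\beta)$. By Lemma 6.3, its variance is at most $C/(nh_0^d)$.

Let $R$ run over the dyadic cubes of side $\min(H,h_0)$, and put

$$Z_R=\frac1{n|R|}\sum_{i:\,X_i\in R}|\Delta(X_i,Y_i)|.$$

Since $|K|\le Ch_0^{-d}$, Jensen's inequality gives $\int(\hat q_k-q_k^*)^2\le C\sum_R|R|Z_R^2$. We bound $Z_R$, for $R\subset Q$, in two ways.

First, $|\Delta|\le C\min(1,D\rho)$ on $Q\times\mathcal Y$. The variable $\#\{i:X_i\in R\}/(n|R|)$ has mean at most $L$ and variance at most $C/(n|R|)$. Thus

$$EZ_R^2\le C\big\{D^2E\rho^2+(n|R|)^{-1}\big\}.$$

Together with (4.11) and $(nH^d)^{-1}\le\nu^2$, this proves (4.4).

Second, let $A_1,\dots,A_D$ be the pieces of $\mathcal Y$, and put $\Delta_l=\sup_{Q\times A_l}|\Delta|\le C$. Equivalence of norms on each piece gives $D^{-1}\sum_l\Delta_l\le C\rho$. The variable $\#\{i:(X_i,Y_i)\in R\times A_l\}/(n|R|)$ has mean at most $C/D$ and variance at most $C/(n|R|)$. Thus

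$$EZ_R^2\le C\big\{E\rho^2+D^2(n|R|)^{-1}\big\}.$$

Together with (4.10), this proves (4.3) when $\beta^2+D^4\nu^2\le1$. Otherwise (4.3) is trivial. ∎

**Proof of Theorem 3.2.** Under (3.1),

$$\nu^2\le\delta_n^2\big\{(n\delta_n^{\gamma_1})^{-1}+(n\delta_n^{\gamma_2})^{-2}\big\}\le2\delta_n^2.$$

In particular $h^{-d}\le2n^2$. The first condition in (4.2) holds with $c_0=s/\{t(t-s)\gamma_*\}$. The second holds because $\lambda-1\ge t/(t-s)$.

Part (i) is now (4.4) with $D=1$. In part (ii), $\beta\le C\delta_n$, and $D\le2n^{1/(2b)}$ since $\gamma_*>2$. So (4.4) applies for $b\ge p/c_1$, with $D^{2p+6}\le Cn^{(p+3)/b}$. In part (iii), every term in (4.3) is bounded by a negative power of $n$ when $\epsilon$ is small. ∎

**Proof of Theorem 3.3.** We construct models with independent observations. Each pair $(f,\omega)$ below is realized with $v=1$, by letting $T=0$ with conditional probability $\omega/\sup\omega$ and $T=2$ otherwise. The observed truncation times are then all zero and carry no information.

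Write $\operatorname{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). If laws indexed by a hypercube satisfy $\operatorname{Hel}^2\le1$ for all neighbouring vertices, then every estimator of the vertex has worst-case expected Hamming error at least a fixed fraction of the dimension.

*Step 1. We give a sufficient condition for (2.5).* For an integer $k=\sum_ik_i2^i$ with binary digits $k_i$, let $\varphi(k)=\sum_ik_i2^{-i-1}$. This is the van der Corput sequence. If the first side of $I$ is $[k\ell_I,(k+1)\ell_I]$, put $e_I=e_l$ when $\varphi(k)\in[1/(l+1),1/l)$, and $e_I=0$ when $k=0$.

As $I$ runs over the $N$ cubes of one level in $J$, the values $\varphi(k)$ cover evenly a grid of mesh $N^{-1/d}$ in $[0,1)$. So the proportion of cubes assigned the index $l$ is at least $1/\{l(l+1)\}-N^{-1/d}$. By (4.1),

$$N^{-1}\sum_{I\subset J}\langle e_I,u\rangle^2\ge c[u]^8-N^{-1/d}\qquad(\|u\|\le1).$$

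Fix a small $\epsilon>0$, and suppose that for all $I$ there are scalars $\kappa_I$ with

$$\|c_I(f)-\kappa_Ie_I\|\le C\ell_I^\eta,\qquad|\kappa_I|\ge\epsilon/2. \tag{4.12}$$

Then $\langle c_I(f),u\rangle^2\ge\epsilon^2\langle e_I,u\rangle^2/8-C\ell_I^{2\eta}$, and $\ell_I\le N^{-1/d}$. Hence (2.5) holds for $p\ge\max(8,d/\eta)$ and large $L$.

*Step 2. We prove the bound $n^{-2/\gamma_0}$.* Take $\omega=1$ and

$$f=1+\epsilon\sum_I\sigma_I\ell_I^{s+d/2}\psi_Ie_I,\qquad\sigma_I=\pm1.$$

By (2.3) and Step 1, these models belong to the class. Vary only the signs of the cubes with $\ell_I=h_0$ and $e_I=e_1$. There are $h_0^{-d}/2$ such cubes, and for each of them $\int\psi_Im=\epsilon\sigma_Ih_0^{s+d/2}\langle y,e_1\rangle$. Changing one sign gives $\operatorname{Hel}^2\le Cn\epsilon^2h_0^{2s+d}\le1$ for the sample. Bessel's inequality and Assouad's lemma give a risk of at least $ch_0^{2s}$.

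*Step 3. We construct a family for the bound $\delta_n^2$.* Take $H$ and $h$ from (3.1), and put $\delta=c_2\delta_n$ with $c_2\in(0,1)$ to be chosen. Split the series into a fixed coarse part and a signed fine part:

$$A=\epsilon\sum_{\ell_I>h}\ell_I^{s+d/2}\psi_Ie_I,\qquad B=\epsilon\sum_{\ell_I\le h}\sigma_I\ell_I^{s+d/2}\psi_Ie_I.$$

Then $\bar A_x=\bar B_x=0$, $|A|\le C\epsilon$ and $|B|\le C\epsilon h^s$. By (2.3),

$$|A|_s+|B|_s\le C,\qquad|A|_t\le Ch^{s-t}\le C/\delta.$$

Let $\chi\ne0$ be a smooth function supported in $(0,1)^d$ with $0\le\chi\le1$. Let $\chi_Q$ be its copy, of the same height, on the cube $Q$ of side $H$. For $\vartheta_Q\in\{0,1\}$ put

$$U=1+\delta\sum_Q\vartheta_Q\chi_Q(x)e_1(y),\qquad q(x)=\langle U_x,1+A_x\rangle=1+\langle U_x-1,A_x\rangle.$$

We have $|U-1|\le C\delta$, and $|U|_t\le C$ because $\delta\le H^t$. Hence $|q-1|\le C\epsilon\delta$, and $|q|_t\le C$ by (2.2). Define

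$$f=\frac{U(1+A)+B}{q},\qquad\omega=\frac q{ZU},\qquad\text{so that}\qquad Zg=1+A+\frac BU. \tag{4.13}$$

Here $Z$ is the constant that makes $g$ a probability density. For small $\epsilon$ and large $n$, $f$ is a positive conditional density and $Z\in[1/2,2]$.

The norms $|f|_s$ and $|\omega|_t$ are bounded, and $\omega$ is bounded below. The variation of $\omega_x$ is $O(\delta)$, and in the continuous case so is each of its derivatives. To check (2.5), write

$$f=1+A+B/q+\Psi,\qquad\Psi=(U/q-1)(1+A). \tag{4.14}$$

The factor $U/q-1$ is $O(\delta)$ and has bounded $\Lambda^t$ norm. So (2.2) gives $|\Psi|_t\le C$, and $\|c_I(\Psi)\|\le C\ell_I^\eta$. By Lemma 6.1(b), $c_I(B/q)=c_I(B)/q(x_I)+O(\ell_I^\eta)$ for any $x_I\in I$. Since the $\psi_I$ are orthonormal, (4.12) follows. Thus all the models (4.13) belong to the class.

*Step 4. We show that the regression functions are separated.* Let $\operatorname{av}_Q$ denote the average over $x\in Q$. Since $h\le H$, we have $\operatorname{av}_QB=0$. By (4.14),

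$$\operatorname{av}_Qm-\operatorname{av}_Q\langle y,1+A_x\rangle=\operatorname{av}_Q\big\langle y,\ (1/q-1)B_x+\Psi_x\big\rangle.$$

If $\vartheta_Q=0$, the right side is zero. If $\vartheta_Q=1$, it equals $\delta\{\langle y,e_1\rangle\int\chi+O(\epsilon)\}$, which has modulus at least $c\delta$ whatever the signs are. The function $A$ is known. So thresholding $|\operatorname{av}_Q\tilde m-\operatorname{av}_Q\langle y,1+A_x\rangle|$ turns any estimator $\tilde m$ into an estimator $\tilde\vartheta$ with

$$\int(\tilde m-m)^2\ge c\delta^2\sum_Q|Q|\,\mathbf 1(\tilde\vartheta_Q\ne\vartheta_Q). \tag{4.15}$$

*Step 5. We show that the laws are close.* Replace the sample by a Poisson process of intensity $4nZg$. It has fewer than $n$ points with probability at most $e^{-cn}$. Otherwise $n$ of its points, chosen at random, form a sample from $g$. As estimators may be clipped to $[0,1]$, it suffices to prove the bound for this process.

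Let $\bar P_\vartheta$ be its law when the $\sigma_I$ are independent symmetric signs. Under $\bar P_\vartheta$, the restrictions to the sets $I\times\mathcal Y$ with $\ell_I=h$ are independent. By (4.13), changing $\vartheta_Q$ affects only the $(H/h)^d$ restrictions with $I\subset Q$.

Apply Lemma 6.4 to each of these, with base intensity $4n(1+A)$, with $\varrho=h^s$, and with $\phi_0,\phi_1$ the two versions of $B/\{U(1+A)\}$. The squared Hellinger distance is subadditive over products. So for neighbouring $\vartheta$ and $\vartheta'$,

$$\begin{aligned}\operatorname{Hel}^2(\bar P_\vartheta,\bar P_{\vartheta'})&\le C\delta^2(H/h)^d\min\big\{nh^{2s+d},\,(nh^{2s+d})^2\big\}\\&\le Cc_2^2\min\big\{n\delta_n^{\gamma_1},\,(n\delta_n^{\gamma_2})^2\big\}=Cc_2^2.\end{aligned}$$

Choose $c_2$ so that this is at most 1. Assouad's lemma and (4.15) give a risk of at least $c\delta_n^2$. With Step 2, the theorem follows. ∎

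**Proof of Theorem 3.4.** We estimate $s$, and then choose $t$ by the method of Lepskii (1991).

*Step 1. We estimate $s$.* Take $H\asymp n^{-1/(8r+3d)}$ and $h=H^2$. Then (4.2) holds and $\nu\to0$. Let $z^0=(y-\bar y)/\|y-\bar y\|$, and put $\hat\Gamma_*=\sum_Q\hat\Gamma_Q(z^0,z^0)$. The quantity $h^{-2s}\hat\Gamma_*$ is the average over $Q$ of $\hat\Gamma(z^0,z^0)$. By (4.7)–(4.9), it lies in a fixed interval $[c,C]$ with probability tending to one. Hence $\hat s=\log\hat\Gamma_*/(2\log h)$ converges to $s$ in probability, uniformly over the class.

*Step 2. We choose $t$.* Let $0<\zeta\le\epsilon_0/4$. Let $\mathcal G$ consist of the points of $\zeta\mathbb Z^2$ in the compact set

$$\{(s',t'):s'\ge\epsilon_0/2,\ s'+\epsilon_0/2\le t'\le r\}.$$

On this set $1/\gamma(s',t')$ is uniformly continuous and nondecreasing in $t'$. Let $\hat m_{s',t'}$ be the estimator of Theorem 3.2(i) or (ii) tuned for $(s',t')$. Its side lengths satisfy (4.2) with $c_0$ bounded below, so (4.4) applies for large $b$.

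Suppose that $|s'-s|\le\zeta$ and $t'\le t$. All side lengths are at least $cn^{-2}$, so (4.4) gives

$$E\int(\hat m_{s',t'}-m)^2\le Cn^{-2/\gamma(s',t')+8\zeta+(p+3)/b}.$$

The term in $b$ is absent in the finite case. Take $\zeta$ small and $b$ large, so that $8\zeta+(p+3)/b<\epsilon$.

Let $s'$ be the multiple of $\zeta$ nearest to $\hat s$, and put $\varepsilon(t')=n^{-1/\gamma(s',t')+\epsilon/2}$. Call $t'$ admissible if $(s',t')\in\mathcal G$. The grid is finite. So Step 1 and Markov's inequality show that, with probability tending to one, $|s'-s|\le\zeta$ and

$$\|\hat m_{s',t'}-m\|_{L^2}\le\varepsilon(t')\quad\text{for all admissible }t'\le t.$$

Let $\hat t$ be the largest admissible $t'$ such that $\|\hat m_{s',t'}-\hat m_{s',t''}\|_{L^2}\le2\varepsilon(t'')$ for all admissible $t''\le t'$. Put $\check m=\hat m_{s',\hat t}$, with $\check m=0$ if any of these quantities is undefined.

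On the event above, the largest admissible $t^\circ\le t$ satisfies $t^\circ>t-\zeta$ and $\hat t\ge t^\circ$. Therefore $\|\check m-m\|_{L^2}\le3\varepsilon(t^\circ)$. By uniform continuity, this is at most $n^{-1/\gamma(s,t)+\epsilon}$ for small $\zeta$ and large $n$. ∎

## 5 An Illustration

Let $Y$ be binary. Then $g(x,1)=2\omega(x,1)m(x)$ and $g(x,0)=2\omega(x,0)\{1-m(x)\}$. Near a point $x$, the pairs of fine wavelet coefficients of these two densities lie close to a line of slope $-\omega(x,1)/\omega(x,0)$. This slope gives the factor by which truncation distorts the odds, and (2.8) estimates it.

Finer coefficients are less contaminated by the irregularity of $\omega$, but they are noisier. The exponent $\gamma_1$ applies when the coefficients at the best scale exceed their noise level. The exponent $\gamma_2$ applies when they do not, so that only sums of their products are informative.

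A direct calculation shows that $\gamma_2>\gamma_1$ exactly when $2t(t-s)<ds$, and that $\gamma_1>\gamma_0$ exactly when $d(t-s)^2<2s^2t$. For $s>d/4$ all three regimes occur, with transitions at

$$t_1=\tfrac12\big(s+\sqrt{s^2+2ds}\big),\qquad t_2=s+2st_1/d.$$

For $s\le d/4$ the middle regime is absent. Table 1 shows the case $s=d=1$.

| $t$ | $\le1$ | 1.2 | 1.5 | 2 | 3 | $\ge2+\sqrt3$ |
|---|---|---|---|---|---|---|
| Dominant term | not identified | $\gamma_2$ | $\gamma_1$ | $\gamma_1$ | $\gamma_1$ | $\gamma_0$ |
| $2/\gamma$ | – | 0.144 | 0.300 | 0.444 | 0.600 | 0.667 |

Table 1: *Minimax MISE exponent in the finite case for $s=d=1$*

Our assumptions and independent truncation are not nested. If $f$ is as smooth as $\omega$, the construction in Theorem 3.1(ii) shows that some other information is needed. For a continuous response, we have not determined the exact exponent over $\mathcal P$, or over $\mathcal P_b$ for a fixed $b$ outside the complete-data regime of Theorem 3.2(ii).

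## 6 Appendix

**Lemma 6.1** *Let $F\in\Lambda^s$, and let $I$ be a dyadic cube.*

*(a) Let $z$ and $z^\circ$ be bounded on $I\times\mathcal Y$, with $z^\circ$ a polynomial in $x$ of degree at most $r$. Then*
$$\|c_I(zF)\|\le C|F|_s\Big(\sup_{x\in I}\|z_x\|+\ell_I^{-s}\sup_{x\in I}\|z_x-z_x^\circ\|\Big).$$

*(b) Let $z\in\Lambda^t$ with $t>s$, and let $x_0$ lie in a dyadic cube $J\supset I$. Then*
$$\|c_I(zF)-z_{x_0}c_I(F)\|\le C|F|_s|z|_t\,\ell_J^\eta.$$

**Proof.** Write $zF=z^\circ P_IF+(z-z^\circ)P_IF+z(F-P_IF)$. The first term has degree at most $2r$ in $x$, so it is orthogonal to $\psi_I$. Bound the other two using (2.1) and $\int|\psi_I|\le\ell_I^{d/2}$. This proves (a).

For (b), apply (a) to $z-z_{x_0}$ with $z^\circ=P_Iz-z_{x_0}$. The first supremum is at most $C|z|_t\ell_J^\eta$, since $\eta<\min(t,1)$. The second term is at most $C|z|_t\ell_I^{t-s}$. ∎

**Lemma 6.2** *In the continuous case, the orthogonal projection $\Pi$ on $S$ satisfies*
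$$\mathrm{TV}(\Pi u)\le C\,\mathrm{TV}(u),\qquad\|u-\Pi u\|\le CD^{-1/2}\mathrm{TV}(u),$$
*and $\|u-\Pi u\|\le CD^{-b}\sup|u^{(b)}|$ for $u\in C^b$. In both cases, $\sup|u|+\mathrm{TV}(u)\le CD\|u\|$ for $u\in S$.*

**Proof.** Choose a point $y_l$ in each piece $A_l$, and let $o_l$ be the oscillation of $u$ on $A_l$. On $A_l$, the polynomial $\Pi u-u(y_l)$ has supremum and variation at most $Co_l$. Both $\sum o_l$ and $\sum|u(y_{l+1})-u(y_l)|$ are at most $\mathrm{TV}(u)$, which gives the first two bounds. The third is Taylor's theorem.

For $u\in S$, the last left side is at most $C\sum_l\sup_{A_l}|u|\le CD\int|u|\,d\mu$. In the finite case the bound is equivalence of norms. ∎

**Lemma 6.3** *Assume (A1) with $\lambda\ge2$, and $\omega\le L$. Let $|\phi(x,y)|\le\chi(x)$, where $\chi$ vanishes outside a set of volume $V\le1$. Then, for every finite index set $\mathcal I$,*
$$\operatorname{Var}\Big(\sum_{i\in\mathcal I}\phi(X_i,Y_i)\Big)\le C\,\#\mathcal I\,\Big(\int\chi^2+V^{\lambda-1}\sup\chi^2\Big).$$

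**Proof.** Let $\zeta$ and $\zeta'$ be bounded functions of the observations up to $i$ and from $i+k$ on, respectively. Then (Hall and Heyde, 1980, Appendix III)

$$|\operatorname{Cov}(\zeta,\zeta')|\le4\alpha(k)\sup|\zeta|\sup|\zeta'|. \tag{6.1}$$

The density of $X_i$ is at most $L$, so each summand has variance at most $L\int\chi^2$. By (A1), each covariance is at most $2L^2(\int\chi)^2\le2L^2V\int\chi^2$ in modulus. Use this bound at lags up to $1/V$, and (6.1) at larger lags. ∎

**Lemma 6.4** *Let $\kappa$ be a finite measure. Let $(\phi_0,\phi_1)$ be a random pair of functions with the same law as $(-\phi_0,-\phi_1)$. Suppose that $|\phi_i|\le\varrho\le1/2$ and $|\phi_1-\phi_0|\le\delta\varrho$, and put $\Omega=\varrho^2\int d\kappa$. Let $\bar P_i$ be the law of a point process that, given $\phi_i$, is Poisson with intensity $(1+\phi_i)\,d\kappa$. Then*
$$\operatorname{Hel}^2(\bar P_0,\bar P_1)\le C\delta^2\min(\Omega,\Omega^2).$$

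**Proof.** The squared Hellinger distance between two Poisson processes is at most that between their intensities. Joint convexity therefore gives the bound $C\delta^2\Omega$. It remains to treat $\Omega\le1$.

Let $E_\kappa$ refer to the Poisson process of intensity $\kappa$, with points $Z_1,\dots,Z_{\mathsf N}$. The density of $\bar P_i$ with respect to its law is $M_i=E_\phi\mathcal L(\phi_i)$, where

$$\mathcal L(\phi)=e^{-\int\phi\,d\kappa}\prod_{j\le\mathsf N}\{1+\phi(Z_j)\}.$$

Put $k=(1-\varrho^2)^{-1/2}\le1+\varrho^2$. By symmetry and the inequality of arithmetic and geometric means,

$$M_0\ge E_\phi\{\mathcal L(\phi_0)\mathcal L(-\phi_0)\}^{1/2}\ge k^{-\mathsf N}.$$

Hence $\operatorname{Hel}^2(\bar P_0,\bar P_1)\le E_\kappa\{k^{\mathsf N}(M_1-M_0)^2\}$.

Let $\phi_\tau=\phi_0+\tau(\phi_1-\phi_0)$, and let $(\phi_\tau')$ be an independent copy of $(\phi_\tau)$. The generating functional of the Poisson process gives $E_\kappa\{k^{\mathsf N}\mathcal L(\phi_\tau)\mathcal L(\phi_{\tau'}')\}=e^{\Phi(\tau,\tau')}$, with

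$$\Phi(\tau,\tau')=\int\big\{(k-1)(1+\phi_\tau+\phi_{\tau'}')+k\,\phi_\tau\phi_{\tau'}'\big\}\,d\kappa.$$

Writing subscripts for partial derivatives, we obtain

$$E_\kappa\{k^{\mathsf N}(M_1-M_0)^2\}=\int_0^1\!\!\int_0^1E_{\phi,\phi'}\big\{(\Phi_{\tau\tau'}+\Phi_\tau\Phi_{\tau'})e^\Phi\big\}\,d\tau\,d\tau'.$$

Here $|\Phi|\le C\Omega$ and $|\Phi_\tau|+|\Phi_{\tau'}|\le C\delta\Omega$. The variable $\Phi_{\tau\tau'}=k\int(\phi_1-\phi_0)(\phi_1'-\phi_0')\,d\kappa$ is bounded by $C\delta^2\Omega$ and has mean zero. We may therefore replace $\Phi_{\tau\tau'}e^\Phi$ by $\Phi_{\tau\tau'}(e^\Phi-1)$. Both terms are then $O(\delta^2\Omega^2)$. ∎
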